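# Factor Two Is the Threshold for High-Confidence Random-Order No-Substitution $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In no-substitution $k$-median clustering, a point can become a center only at the moment it arrives. For random-order streams, Hess, Moshkovitz and Sabato obtained a constant approximation with probability $1-\delta$ from $O(k\log^2(k/\delta))$ centers. We show that whether the squared logarithm is needed depends on the approximation factor, and that the threshold is exactly two. Every algorithm with a fixed factor below two needs $\Omega(\log^2(1/\delta))$ centers, even for $k=2$, on tree metrics, with unlimited computation. The same holds for Euclidean $k$-means. For fixed $k$ the $k$-median bound is tight, since $O(\log^2(1/\delta))$ centers suffice for any fixed factor above one. For any fixed factor above two, $O(k\log(k/\delta))$ centers suffice. The lower bound uses a single star metric, each of whose many scales can be turned into the only scale that matters.

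## 1 Introduction

Some applications of clustering require a decision about each data point while that point is still present. A patient who leaves the clinic, for example, can no longer be recruited as a representative for a trial. The *no-substitution* setting (Hess and Sabato, 2020) models this: points arrive one at a time, and each is either selected as a center permanently or passed over permanently.

Offline, a randomized algorithm can be made reliable by running it $O(\log(1/\delta))$ times. In a random-order stream this does not work, because all runs share one arrival order. The price of reliability therefore has to be determined separately.

The algorithm MUNSC of Hess, Moshkovitz and Sabato (2021) fails with probability at most $\delta$, selects $O(k\log^2(k/\delta))$ centers, and has a large constant approximation factor. One logarithm counts the time scales on which it runs, and the other pays for confidence within each scale. We ask how far the factor and the squared logarithm can be improved. Each can be improved, but they constrain one another.

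**Main result.** Fix $k\ge2$ and an approximation factor $\alpha$. We prove that, as $\delta\to0$, the optimal number of centers is
$$\Theta(\log(1/\delta))\ \text{ if }\alpha>2,\qquad\qquad\Theta(\log^2(1/\delta))\ \text{ if }1<\alpha<2.$$
At $\alpha=1$, no number independent of the stream length suffices. Thus, among algorithms that improve on the dependence of MUNSC on $\delta$, the infimum of the achievable factors is exactly two.

The central step is the $\Omega(\log^2(1/\delta))$ lower bound. It shows that below factor two, an algorithm must pay for confidence anew at each scale. Two efficient algorithms give the matching upper bounds. The first improves both the factor and the number of centers of MUNSC.

**Limitations.** Our bounds match in $\delta$ for fixed $k$ and $\alpha$. We do not claim that their dependence on $k$ is optimal, and we leave the case $\alpha=2$ open. The upper bounds are proved for $k$-median only. Unlike MUNSC, our algorithms store the stream.

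**Paper structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorems and presents the constructions, which are analyzed in Section 5. Section 6 lists open questions. The remaining proofs are in the appendices.

## 2 Related Work

Table 1 collects the bounds for random arrival orders. Under adversarial orders, the guarantees of Liberty et al. (2016), Bhaskara and Ruwanpathirana (2020), and Bhattacharjee and Moshkovitz (2021) depend on the stream length and on properties of the data.

**Table 1.** Bounds for a known stream length, with $\varepsilon>0$ fixed.

| Reference | Factor | Failure probability | Number of centers |
|---|---|---|---|
| Hess and Sabato (2020), bounded diameter | constant + additive | $\delta$ | $k$ |
| Moshkovitz (2021) | exponential in $k$ | constant | $O(k^5)$ |
| Hess et al. (2021) | constant | $\delta$ | $O(k\log^2(k/\delta))$ |
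| Theorem 4.2 | $2-\varepsilon$ | $\delta$ | $\Omega(\log^2(1/\delta))$ |
| Theorem 4.3 | $2+\varepsilon$ | $\delta$ | $O(k\log(k/\delta))$ |
| Theorem 4.4 | $1+\varepsilon$ | $\delta$ | $O(k\log^2(k/\delta)+k^2\log(k/\delta))$ |

The closest earlier lower bound is due to Moshkovitz (2021), who showed that $\Omega(k\log(n/k))$ centers are needed in random order when the stream length $n$ is unknown. Our easier $\Omega(\log(1/\delta))$ bound adapts her idea of rapidly growing distances. We know of no published lower bound for known $n$ that is superlogarithmic in $1/\delta$.

A factor of two also appears in Hess and Sabato (2020). It is the classical loss from restricting centers to a sample that omits the middle of a star (see Guha et al., 2000). Our lower bound uses the same geometry. Here, however, the optimal centers do occur in the stream, and the difficulty is to recognize them in time.

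Our algorithms use several existing ideas. From Hess et al. (2021) we take doubling time scales, and the use of extra offline centers to absorb outliers. Selection with probability proportional to distance is due to Meyerson (2001). Braverman et al. (2011) gave high-probability bounds for it in arbitrary order, and Huang and Jiang (2026) study the use of arrival times in random-order facility location. Selecting a point whose marginal gain passes a threshold is standard in facility location and submodular optimization (Fotakis, 2007; Gupta et al., 2010).

## 3 Setting and Notation

Let $(X,\rho)$ be a metric space with $n$ points, and let $k\ge2$. The *risk* of $T$ on $S$ is $R(S,T):=\sum_{x\in S}\rho(x,T)$. Let $\mathrm{OPT}\subseteq X$ minimize $R(X,\cdot)$ among sets of size at most $k$, and put $R^*:=R(X,\mathrm{OPT})$. Logarithms are natural unless a base is shown.

The points arrive in a uniformly random order. The algorithm knows $n$, sees the distances among the points that have arrived, and may be randomized. It outputs the set $T_{\rm out}$ of selected points. Let $m_k(\alpha,\delta)$ be the least $m$ such that some algorithm satisfies
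$$\mathbb P\big[\,|T_{\rm out}|\le m\ \text{ and }\ R(X,T_{\rm out})\le\alpha R^*\big]\ge1-\delta\tag{1}$$
on every finite metric space. In lower bounds we may assume that the algorithm stops selecting after $m$ centers.

Our algorithms call an offline $\beta$-approximation $\mathcal A$, where $\mathcal A(S,j)$ returns at most $j$ centers from $S$. We shuffle its input, so that its output depends on the arrival order only through the set $S$. Moving each center to its nearest point in $S$ at most doubles the risk on $S$. Hence
$$R(S,\mathcal A(S,j))\le2\beta R(S,T)\qquad\text{for all }T\subseteq X\text{ with }|T|\le j.\tag{2}$$

The algorithms draw $n$ uniform numbers from $(0,1]$, sort them, and attach them to the stream as *timestamps*. The timestamps of the points of $X$ are then independent and uniform. Let $X_I$ be the set of points with timestamps in $I$, and let $X_t:=X_{(0,t]}$. Define
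$$\mathrm{gain}(x;W,T):=R(W,T)-R(W,T\cup\{x\}),\qquad\omega_\theta(x,T):=\min\{1,\rho(x,T)/\theta\},$$
with $\omega_\theta(x,T):=1$ if $\theta=0$ or $T=\emptyset$. By the triangle inequality, each point of $W$ contributes between $0$ and $\rho(x,T)$ to the gain.

We use the Chernoff bounds in the following form. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P[Z\le\mu/2]\le e^{-\mu/8}$ when $\mathbb EZ\ge\mu$, and $\mathbb P[Z\ge2\mu]\le e^{-\mu/3}$ when $\mathbb EZ\le\mu$.

## 4 The lower bound and the algorithms

Our main theorem is the following.

**Theorem 4.1.** *Fix $k\ge2$ and $\alpha\ge1$. As $\delta\to0$,*
$$m_k(\alpha,\delta)=\begin{cases}\Theta(\log(1/\delta))&\text{if }\alpha>2,\\ \Theta(\log^2(1/\delta))&\text{if }1<\alpha<2,\\ \infty&\text{if }\alpha=1.\end{cases}$$

Appendix A derives it from the next three theorems and two short examples.

**Theorem 4.2.** *Let $k\ge2$, $\eta\in(0,1]$, $\lambda:=\lceil100/\eta\rceil$, $\delta\le\lambda^{-100}$ and $n\ge\delta^{-1/2}$. If an algorithm satisfies (1) with $\alpha=2-\eta$ on all $n$-point tree metrics, then*
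$$m>\frac{\log^2(1/\delta)}{3200\log\lambda}.$$
*The same bound holds for the $k$-means objective in $\mathbb R^n$.*

**Theorem 4.3.** *Let $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

1. *$|T_{\rm out}|=O\big(\beta k\varepsilon^{-2}\log(k/(\varepsilon\delta))\big)$, and*
2. *$R(X,T_{\rm out})\le(2+27\varepsilon)R^*$.*

**Theorem 4.4.** *Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 satisfies*

1. *$|T_{\rm out}|=O\big((\beta/\varepsilon)^2k\ell(k+\ell)\big)$, where $\ell=\Theta(\log(\beta k/(\varepsilon\delta)))$, and*
2. *$R(X,T_{\rm out})\le(1+O(\varepsilon))R^*$.*

The constants hidden in Theorems 4.3 and 4.4 are universal. Both algorithms run in polynomial time if $\mathcal A$ does.

### 4.1 The hard data set

Take the parameters of Theorem 4.2, and put
$$L:=\log(1/\delta),\qquad s:=\Big\lfloor\frac{L}{100\log\lambda}\Big\rfloor,\qquad B:=\lfloor L/2\rfloor,\qquad n_i:=\lambda^{9s}2^{B-i}\quad(1\le i\le B).$$
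Then $s\ge1$ and $\sum_in_i\le e^{0.44L}\le n$.

The *reference data set* consists of the leaves of a star, whose root is not a data point. *Level $i$* consists of $n_i$ leaves with edges of length $\lambda^i$. The remaining leaves form level $0$ and have edges of length $1/n$.

For $1\le i\le B$, the *$i$-th variant* is a random tree metric on the same points. It is obtained by the following independent choices.

1. A uniformly random point $h$ of level $i$ is the *hub*. It keeps its edge.
2. Every other point of level $i$ keeps its edge with probability $1/\lambda$. Otherwise it becomes a *client*: it is detached from the root and attached to $h$ by an edge of length $\lambda^i$.
3. For $d\ge1$, every point of level $i+d$ keeps its edge with probability $\lambda^{-2d}$. Otherwise its edge is shortened to length $1$.

**Why the construction is hard.** In a typical variant, the clients carry almost all of the risk, so missing the hub costs a factor close to two. The hub is hard to recognize if it is one of the first $s$ points of its level.

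Consecutive levels differ in size only by a factor of two. This gives $\Theta(L)$ levels, but it also means that about $s$ points of higher levels arrive before the hub. Step 3 makes the higher levels negligible, while leaving all these early points intact with probability $\lambda^{-O(s)}$. That probability is too large to ignore at confidence $1-\delta$. The algorithm must therefore select $\Omega(s)$ points from each level of the reference data set.

### 4.2 The algorithm for factors above two

Algorithm 1 combines Meyerson's rule with a test on the gain.

> **Algorithm 1.** Let $M:=\lceil\beta k/\varepsilon^2\rceil$, $J:=\lceil\log_2(2k/(\varepsilon\delta))\rceil$ and $t_0:=2^{-J}$. Start with $T=W=\emptyset$.
>
> For $t=t_0,2t_0,\dots,1/2$, set $\theta_t:=R(X_t,\mathcal A(X_t,k))/M$, and process each $x\in X_{(t,2t]}$ on arrival:
>
> 1. Add $x$ to $W$.
> 2. With probability $\omega_{\theta_t}(x,T)$, select $x$ and add it to $T$.
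> 3. Otherwise, select $x$ and add it to $T$ if $\mathrm{gain}(x;W,T)>\theta_t$.

The algorithm never has to recognize an optimal center. For any group of points in $W$, step 3 makes $T$ nearly as good as the last point of the group to arrive. This holds for every order, so no confidence has to be bought within a scale.

### 4.3 The algorithm for factors below two

Below factor two, an optimal center may be irreplaceable. Its gain on the whole stream must then be estimated when it arrives. In the following, $C_1$ is a large universal integer, and $C_0$ is a universal constant that is large in terms of $C_1$.

> **Algorithm 2.** Let $\ell:=\lceil C_0\log(\beta k/(\varepsilon\delta))\rceil$ and $J:=\lceil\log_2(4k/\delta)\rceil$. For $j=1,\dots,J$, put
> $$t:=2^{-j},\qquad b_j:=\Big\lceil\frac\beta\varepsilon\min\Big\{k,\frac{k+\ell}{j}\Big\}\Big\rceil,$$
> and run $\mathtt{FreshTest}(t,I,b_j)$ for both $I=(0,t/2]$ and $I=(t/2,t]$. Select every point that some copy selects.

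> **Procedure $\mathtt{FreshTest}(t,I,b)$.** Let $K:=b^2\ell$, $M:=C_1b$ and $q:=t/(4M)$. Divide $I$ into two intervals of length $t/8$, followed by $M$ intervals of length $q$. Let $P_1,P_2,W_1,\dots,W_M$ be their sets of points.
>
> 1. Set $\theta:=R(P_1,\mathcal A(P_1,K))/K$.
> 2. Start with $T_0=\emptyset$. Select each $x\in P_2$ and add it to $T_0$ with probability $\omega_\theta(x,T_0)$. At the end of this phase, define $w(y):=\omega_\theta(y,T_0)$.
> 3. Store $W_1,\dots,W_M$. Set $S:=T_0$ and $i:=1$.
> 4. Process each $x\in X_{(t,2t]}$ on arrival. If $w(x)=1$, select $x$ without adding it to $S$. Otherwise, if $i\le M$ and $\mathrm{gain}(x;W_i,S)>\ell\theta$, select $x$, add it to $S$, and increase $i$ by one.

Centers chosen using a sample can fit that sample too well and hide the gain of a later point. The procedure therefore moves to a fresh sample whenever $S$ changes. It gives no guarantee for the points of $X_I$, which is why each scale has two copies.

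## 5 Analysis

### 5.1 Proof of Theorem 4.2

Suppose that $m\le L^2/(3200\log\lambda)$. Since $B\ge L/4$ and $s\ge L/(200\log\lambda)$, we have $m\le Bs/4$. Also $B\le100s\log\lambda$. Hence, for every $i$,
$$\max\{s,\ m+1\}\le\lambda^{8s}\le n_i/\lambda.\tag{3}$$

**Finding a neglected position.** Run the algorithm on the reference data set. For $i\le B$ and $r\le s$, let $x_{i,r}$ be the $r$-th point of level $i$ to arrive. These $Bs$ points are distinct. So there is a pair $(i,r)$ such that $x_{i,r}$ is selected with probability at most $1/4$. Fix this pair.

Give each point of level $i+d$, for $d\ge1$, the score $d$. Let $Z$ be the total score of those points that precede $x_{i,r}$. Each does so with probability $r/(n_i+1)$, and therefore
$$\mathbb EZ\le\sum_{d\ge1}d\cdot n_i2^{-d}\cdot\frac{s}{n_i}=2s.$$
By Markov's inequality, the event
$$F:=\{x_{i,r}\text{ is not selected, and }Z\le8s\}$$
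has probability at least $1/2$.

**Hiding the hub.** Draw the $i$-th variant independently, and run the algorithm on it with the same order and the same random bits. Fix an order and bits for which $F$ holds. Let $U$ be the event that $h=x_{i,r}$ and all earlier points keep their edges. Then
$$\mathbb P[U]=n_i^{-1}\lambda^{-(r-1)}\lambda^{-2Z}\ge n_i^{-1}\lambda^{-17s}\ge e^{-0.61L}.\tag{4}$$
On $U$, the two runs see the same input up to and including $h$. Hence $h$ is not selected.

**Bounding the rest of the tree.** Let $\Lambda$ be the total length of the edges at the root in the variant, excluding the edge of $h$. Given $U$, the choices for the points after $h$ retain their original distribution. Using (3), we bound the contributions to $\mathbb E[\Lambda\mid U]/\lambda^i$.

- The levels below $i$ contribute at most $\lambda^{-i}+\sum_{d\ge1}n_i(2/\lambda)^d\le3n_i/\lambda$.
- Level $i$ contributes at most $s+n_i/\lambda\le2n_i/\lambda$.
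- Each higher-level point before $h$ contributes $\lambda^d$, where $d$ is its score. A sum of numbers that are at least two is at most their product. So these points contribute at most $\lambda^Z\le n_i/\lambda$.
- Each higher-level point after $h$ contributes at most $\lambda^{-2d}\lambda^d+\lambda^{-i}\le2/\lambda$. There are fewer than $n_i$ such points.

The total is at most $8n_i/\lambda$. Given $U$, with probability at least $1/2$ we therefore have
$$\Lambda\le16n_i\lambda^{i-1}.\tag{5}$$

**Comparing the risks.** Assume $U$ and (5). Take as centers $h$ and the point closest to the root among the other points attached to it, if there are any. Each client pays at most $\lambda^i$, and every other point pays at most twice its edge length. Thus
$$R^*\le n_i\lambda^i+2\Lambda\le n_i\lambda^i(1+32/\lambda).$$
By (5), there are at least $n_i-1-16n_i/\lambda$ clients. A client is at distance at least $2\lambda^i$ from every other point except $h$, and at most $m$ clients are selected. By (3),
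$$R(X,T_{\rm out})\ge2n_i\lambda^i(1-17/\lambda).$$
The ratio of the two risks is at least $2-98/\lambda>2-\eta$.

By (4), this happens with overall probability at least $\frac14e^{-0.61L}$, which exceeds $\delta$ because $L\ge100\log100$. The variant is independent of the order. So some fixed outcome of it makes the algorithm fail with probability greater than $\delta$, a contradiction.

**Euclidean $k$-means.** Give each data point $y$ its own standard basis vector $e_y$. Represent the edge from $y$ towards the root, of length $a$, by $\sqrt a\,e_y$. Map each point to the sum of the vectors on its path to the root. Squared Euclidean distances then equal tree distances, and points that keep their edges keep their coordinates. The same proof applies. ∎

### 5.2 Two tail bounds

Both upper bounds use the facility location value
$$N_Y(\theta):=\min_{T\subseteq Y}\big(|T|+R(Y,T)/\theta\big)\quad(\theta>0),\qquad N_Y(0):=|Y|.$$
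The first lemma says that a threshold computed on half of a set is rarely too small for the whole set. It is proved in Appendix B.

**Lemma 5.1.** *Let $P$ contain each point of $Y$ independently with probability $1/2$, and let $M\ge1$. Let $\theta\ge0$ be a random variable such that, always, some set of at most $M$ points of $P$ has risk at most $M\theta$ on $P$. Then $\mathbb E\,e^{N_Y(\theta)/96}\le e^M$.*

The second lemma is an exponential-moment version of Meyerson's random-order analysis. It is proved in Appendix C.

**Lemma 5.2.** *Fix $P\subseteq Y$, a threshold $\theta\ge0$ and an initial set $T$. Present $P$ in uniformly random order. Each point $x$ is added to $T$ if a fresh coin of bias $\omega_\theta(x,T)$ succeeds, and it may also be added by any other online rule. Let $H$ be the number of successful coins, and let $D$ be the sum of all the biases. For a universal constant $\kappa>0$,*
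$$\mathbb E\,e^{\kappa(H+D)}\le e^{N_Y(\theta)/96}.$$

### 5.3 Proof of Theorem 4.3

We begin with a property that holds for every arrival order.

**Lemma 5.3.** *Consider Algorithm 1 between two arrivals, and let $\bar\theta$ be the largest threshold used so far. For every $c\in X$ and every nonempty $G\subseteq W$,*
$$R(G,T)\le R(G,\{c\})+|G|\max_{y\in G}\rho(y,c)+\bar\theta,\tag{6}$$
$$|G|\,\rho(c,T)\le6R(G,\{c\})+2\bar\theta.\tag{7}$$

*Proof.* Let $x$ be the last point of $G$ to arrive. Either $x$ was selected, or its gain on a superset of $G$ was at most $\bar\theta$. In both cases $R(G,T)\le R(G,\{x\})+\bar\theta$. The triangle inequality gives (6).

Now let $a:=R(G,\{c\})/|G|$, and let $G'$ consist of the points of $G$ within distance $2a$ of $c$. Then $|G'|\ge|G|/2$. Average the inequality $\rho(c,T)\le\rho(c,y)+\rho(y,T)$ over $y\in G'$, and apply (6) to $G'$. This gives $\rho(c,T)\le6a+2\bar\theta/|G|$. ∎

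**The risk.** By Markov's inequality, with probability at least $1-kt_0/\varepsilon\ge1-\delta/2$, every optimal cluster has at most an $\varepsilon$ fraction of its points in $X_{t_0}$. Assume this event.

Let $C$ be an optimal cluster with center $c$, and put $a:=R(C,\{c\})/|C|$. Apply (7) to $C\setminus X_{t_0}$ at the end of the stream. Since $\varepsilon\le1/4$, every $y\in C$ satisfies
$$\rho(y,T)\le\rho(y,c)+\rho(c,T)\le\rho(y,c)+8a+3\bar\theta/|C|.$$
We use this bound for the points with $\rho(y,c)\ge8a$, and for the at most $\varepsilon|C|$ points in $X_{t_0}$.

Divide the other points into $\lceil8/\varepsilon\rceil$ bins of width $\varepsilon a$, according to their distance from $c$. By (6), a bin $G$ has risk at most $2R(G,\{c\})+\varepsilon a|G|+\bar\theta$. Adding these bounds gives
$$R(C,T)\le(2+9\varepsilon)R(C,\{c\})+(\lceil8/\varepsilon\rceil+3)\bar\theta.$$
By (2), $\bar\theta\le2\beta R^*/M\le2\varepsilon^2R^*/k$. Also $\lceil8/\varepsilon\rceil+3\le9/\varepsilon$. Summing over the clusters gives $R(X,T)\le(2+27\varepsilon)R^*$.

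**The number of centers.** Let $H_t$ and $D_t$ be the quantities of Lemma 5.2 for the window $(t,2t]$. If $\theta_t=0$, all its coins succeed and step 3 is never used. Suppose that $\theta_t>0$.

At the start of the window, (2) gives $\bar\theta\le2\beta\theta_t$. Apply (7) and the triangle inequality to the clusters that $\mathcal A(X_t,k)$ induces on $W$. This gives
$$R(W,T)\le7M\theta_t+2k\bar\theta\le11M\theta_t.$$
During the window, steps 1 and 2 together increase $R(W,T)$ by at most $\theta_tD_t$, because a failed coin has bias $\rho(x,T)/\theta_t$. Each selection in step 3 decreases it by more than $\theta_t$. So the window has at most $H_t+D_t+11M$ selections.

It remains to bound the sum over the windows. Put $N_t:=N_{X_{2t}}(\theta_t)$, and condition on all the sets $X_t$ and thresholds $\theta_t$ at the dyadic times. The windows are still ordered uniformly and independently. Applying Lemma 5.2 forwards in time gives
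$$\mathbb E\exp\Big(\kappa\sum_t(H_t+D_t)\Big)\le\mathbb E\exp\Big(\sum_tN_t/96\Big).$$
Next, reveal $X_{1/2},X_{1/4},\dots$ and their thresholds backwards in time. Each set is a half-sample of the previous one, so Lemma 5.1 bounds the right side by $e^{MJ}$. By Markov's inequality, with probability at least $1-\delta/2$ the number of centers is $O(MJ+\log(2/\delta))=O(MJ)$. ∎

### 5.4 Proof of Theorem 4.4

We first analyze one copy of $\mathtt{FreshTest}$. For large $C_0$ we have $\ell\ge\max\{6,2J\}$, which implies $K\ge b\ell\ge2k$ in every copy. Define
$$U:=X\setminus(P_1\cup P_2),\qquad\Psi:=\sum_{y\in U}w(y).$$

**Lemma 5.4.** *There is a universal constant $C_2$, independent of $C_0$ and $C_1$, such that with probability $1-O(e^{-\Omega(K)})$,*
$$\theta\le2\beta tR^*/K,\qquad|T_0|\le C_2K,\qquad\Psi\le C_2K/t.$$

*Proof.* If $R^*=0$, then $\theta=0$ by (2). Otherwise, call $y$ *heavy* if $\rho(y,\mathrm{OPT})>tR^*/K$. There are at most $K/t$ heavy points, and each point lies in $P_1$ with probability $t/8$. By the Chernoff bound, except with probability $2e^{-\Omega(K)}$, the set $P_1$ has at most $K/2$ heavy points and $\mathrm{OPT}$ has risk at most $tR^*$ on its other points. Applying (2) to $\mathrm{OPT}$ together with these heavy points proves the first bound.

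Condition on $Y=P_1\cup P_2$. Lemmas 5.1 and 5.2 give $\mathbb Ee^{\kappa|T_0|}\le e^K$. Hence $|T_0|\le2K/\kappa$ except with probability $e^{-K}$.

For the third bound, condition on $P_1$ and $\theta$, and put $n':=|X\setminus P_1|$. We may assume that $n'>K/t$, since $\Psi\le n'$. Then $|P_2|\ge tn'/16$ except with probability $e^{-\Omega(K)}$. Given its size, $P_2$ is drawn from $X\setminus P_1$ without replacement.

Let $p_r$ be the probability, given the past, that the $r$-th draw is selected. It is the average current weight of the undrawn points. Weights only decrease, so $p_r\ge\Psi/n'$ on every outcome. Since $1-(1-e^{-1})p\le e^{-p/2}$,
$$\mathbb E\exp\Big(\sum_rp_r/2-|T_0|\Big)\le1.$$
Thus $|P_2|\Psi/n'\le2(|T_0|+K)$ except with probability $e^{-K}$. The third bound follows. ∎

**Lemma 5.5.** *Condition on phases 1 and 2, and suppose that the bounds of Lemma 5.4 hold. With probability at least $1-M\Psi e^{-\ell/6}$, every optimal cluster $C$ whose center $c$ lies in $X_{(t,2t]}$ satisfies*
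$$\sum_{y\in C\setminus X_I}\big(\rho(y,T_{\rm out})-\rho(y,c)\big)_+\le16C_1\beta R^*/b.$$

*Proof.* If $\theta=0$ or $T_0=\emptyset$, all of $X_{(t,2t]}$ is selected and the sum is zero. Otherwise, let $V:=\{x\in U:w(x)<1\}$.

*Round $i$* is the part of phase 4 that uses $W_i$. Let $S_i$ be the value of $S$ during this round, and put
$$U_i:=U\setminus(W_1\cup\dots\cup W_{i-1}\cup S_i),\qquad G_i(x):=\mathrm{gain}(x;U_i,S_i).$$

Condition on $W_1,\dots,W_{i-1}$, and on the identities and timestamps of the first $i-1$ points added to $S$. For a point $y\in U_i$, the conditioning imposes exactly two restrictions:

- Its timestamp avoids the intervals of $P_1,P_2,W_1,\dots,W_{i-1}$.
- Its timestamp avoids the time span of each earlier round in which $y$ would have been added to $S$.

These are separate restrictions on separate points, so the timestamps remain independent. Each is uniform on a set that contains the interval of $W_i$ and the complement of $I\cup(t,2t]$. That complement has length at least $1/4$. Hence the points of $U_i$ belong to $W_i$ independently, with probabilities in $[q,4q]$.

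For $x\in V$, the statistic $\mathrm{gain}(x;W_i,S_i)$ is therefore a sum of independent terms in $[0,\theta w(x)]$. Its mean lies in $[qG_i(x),4qG_i(x)]$. Consider the implications
$$G_i(x)\ge2\ell\theta/q\ \Longrightarrow\ \mathrm{gain}(x;W_i,S_i)>\ell\theta,\tag{8}$$
$$G_i(x)\le\ell\theta/(8q)\ \Longrightarrow\ \mathrm{gain}(x;W_i,S_i)\le\ell\theta.\tag{9}$$
At most one of the two premises holds. By the Chernoff bounds, its conclusion fails with probability at most
$$e^{-\ell/(6w(x))}\le w(x)e^{-\ell/6},$$
where we used $\ell\ge6$ and $1/w-1\ge\log(1/w)$. Summing over $x\in V$ and over the rounds gives a failure probability of at most $M\Psi e^{-\ell/6}$. Assume that no implication fails.

We next check that the samples do not run out. Every point added to $S$ is within distance $\theta$ of $T_0$. So, over all of phase 4, $\rho(y,S)$ decreases by at most $\min\{\theta,\rho(y,T_0)\}=\theta w(y)$, and $R(U,S)$ decreases by at most $\theta\Psi$. By (9), each addition decreases $R(U,S)$ by more than $\ell\theta/(8q)$. The number of additions is thus at most
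$$8q\Psi/\ell\le2C_2b^2/M<M,$$
provided that $C_1^2>2C_2$.

Finally, consider $c$. If it is selected, the sum in the lemma is zero. Otherwise $c\in V$, and $c$ failed the test in some round $i\le M$. Every point outside $X_I$ lies in $U_i\cup S_i$, and $S_i\subseteq T_{\rm out}$. So the sum is at most $G_i(c)$. By (8) and Lemma 5.4,
$$G_i(c)<2\ell\theta/q\le16\beta\ell MR^*/K=16C_1\beta R^*/b.\qquad∎$$

*Proof of Theorem 4.4.* Given phases 1 and 2 of a copy, each point of $U$ lies in $X_{(t,2t]}$ independently with probability at most $2t$. At most $\Psi$ of these points have weight one. Under the bounds of Lemma 5.4, the copy therefore selects $O(K)$ points in total, except with probability $e^{-\Omega(K)}$.

There are $2J$ copies. Each has $K\ge\ell$, and its bound $C_2MK/t$ on $M\Psi$ is at most $\ell$ times a polynomial in $\beta k/(\varepsilon\delta)$. For large $C_0$, the count above and the conclusions of both lemmas hold in all copies with probability at least $1-\delta/2$. Since $\sum_{j\ge1}\min\{k,A/j\}^2\le2kA$ for every $A>0$, the number of centers is
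$$O\Big(\ell\sum_{j\le J}b_j^2\Big)=O\big((\beta/\varepsilon)^2k\ell(k+\ell)\big).$$

For $c\in\mathrm{OPT}$, let $j(c)$ be the index $j$ for which its timestamp lies in $(2^{-j},2^{1-j}]$. These indices are independent, with $\mathbb P[j(c)=j]=2^{-j}$ and $\mathbb E2^{j(c)/2}<3$. So, with probability at least $1-\delta/2$, all of them are at most $J$ and their sum is $O(k+\ell)$.

The two copies at scale $j(c)$ use disjoint intervals $I$. Their guarantees from Lemma 5.5 therefore cover the entire cluster of $c$. Summing over the clusters,
$$R(X,T_{\rm out})-R^*\le\sum_{c\in\mathrm{OPT}}\frac{32C_1\beta R^*}{b_{j(c)}}\le32C_1\varepsilon R^*\sum_{c\in\mathrm{OPT}}\Big(\frac1k+\frac{j(c)}{k+\ell}\Big)=O(\varepsilon R^*).\qquad∎$$

## 6 Discussion

For fixed $k$, the dependence on $\delta$ in the guarantee of Hess et al. (2021) is optimal for every factor strictly between one and two. Above two it can be reduced to a single logarithm. Theorem 4.2 also allows $\eta$ to shrink with $\delta$, and shows that $O(\log(1/\delta))$ centers cannot give a factor better than $2-\delta^{\Omega(1)}$.

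Two questions remain. At $\alpha=2$, our bounds leave a gap between $\log(1/\delta)$ and $\log^2(1/\delta)$. Below two, the coefficient of $\log^2(1/\delta)$ is linear in $k$ in our upper bound and independent of $k$ in our lower bound. We do not know whether it must grow with $k$.

## References

- A. Bhaskara and A. K. Ruwanpathirana. Robust algorithms for online $k$-means clustering. ALT, 2020.
- R. Bhattacharjee and M. Moshkovitz. No-substitution $k$-means clustering with adversarial order. ALT, 2021.
- V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler and B. Tagiku. Streaming $k$-means on well-clusterable data. SODA, 2011.
- D. Fotakis. A primal-dual algorithm for online non-uniform facility location. *Journal of Discrete Algorithms*, 2007.
- S. Guha, N. Mishra, R. Motwani and L. O'Callaghan. Clustering data streams. FOCS, 2000.
- A. Gupta, A. Roth, G. Schoenebeck and K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. WINE, 2010.
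- T. Hess, M. Moshkovitz and S. Sabato. A constant approximation algorithm for sequential random-order no-substitution $k$-median clustering. NeurIPS, 2021. arXiv:2102.04050.
- T. Hess and S. Sabato. Sequential no-substitution $k$-median-clustering. AISTATS, 2020.
- Y. Huang and S. H.-C. Jiang. The power of arrival times in random-order online facility location. arXiv:2607.10564, 2026.
- K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 2001.
- E. Liberty, R. Sriharsha and M. Sviridenko. An algorithm for online $k$-means clustering. ALENEX, 2016.
- A. Meyerson. Online facility location. FOCS, 2001.
- M. Moshkovitz. Unexpected effects of online no-substitution $k$-means clustering. ALT, 2021.

## A Proof of Theorem 4.1

Theorems 4.3 and 4.4, with a small enough $\varepsilon$, give the upper bounds. Theorem 4.2 gives the lower bound for $1<\alpha<2$. Two lower bounds remain.

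**Every finite $\alpha$ needs $\Omega(\log(1/\delta))$ centers.** Let $B:=\lfloor\log_4(1/\delta)\rfloor$, and suppose that $m\le B/4$. Take a star with one leaf of length $1$ and, for $1\le i\le B$, a level of $n_i:=4^{B-i}$ leaves of length $\lambda^i$. Here $n$ is the number of leaves and $\lambda:=2\alpha n$.

For some $i$, the first point of level $i$ is selected with probability at most $1/4$. With probability at least $3/4$, this point precedes all points of higher levels.

Choose a uniformly random point $h$ of level $i$, and shorten all the other edges of levels $i,\dots,B$ to length $1$. Couple the two runs as in Section 5.1. On the modified star, $h$ is passed over with probability at least $1/(2n_i)>\delta$. The risk is then at least $\lambda^i$. However, $h$ and any one other point have risk less than $2n\lambda^{i-1}=\lambda^i/\alpha$. So (1) fails for some choice of $h$.

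**No finite $m$ suffices for $\alpha=1$ and $\delta<1/4$.** Take points $x_1,\dots,x_{4m}$, a separate block of $2m$ points for each $x_j$, and one more point $z$. Choose an index $j^*$ uniformly at random. Put each $x_j$ at distance $1$ from its block. Put $z$ at distance $1$ from every other point except $x_{j^*}$ and its block. All remaining distances are $2$. The centers $\{z,x_{j^*}\}$ show that $R^*\le n-2$.

The point $x_{j^*}$ precedes $z$ with probability $1/2$. Before $z$ arrives, the run is independent of $j^*$, so $x_{j^*}$ is selected during that time with probability at most $m/(4m)$. It is therefore passed over with probability at least $1/4$.

In that case at least $n-m$ points pay at least $1$, and at least $m$ of them, in the block of $x_{j^*}$, pay $2$. The risk is at least $n>R^*$. So (1) fails for some choice of $j^*$. ∎

## B Proof of Lemma 5.1

We use the primal-dual theorem of Jain and Vazirani (2001) in the following form. For every finite metric space $Y$ and every $f>0$, there are numbers $a_y\ge0$ such that
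$$\sum_{y\in Y}(a_y-\rho(y,c))_+\le f\ \text{ for all }c\in Y,\qquad\sum_{y\in Y}a_y\ge fN_Y(f)/3.$$
Taking $c=y$ shows that $a_y\le f$.

Fix $u\ge24M$. We claim that $\mathbb P[N_Y(\theta)\ge u]\le e^{-u/48}$. This is trivial if $|Y|<u$, so assume otherwise. The function $N_Y$ is continuous and nonincreasing, equals $|Y|$ near zero, and tends to $1$. Hence there is a largest $f>0$ with $N_Y(f)\ge u$. Take the numbers $a_y$ for this $f$. They do not depend on $P$.

If $N_Y(\theta)\ge u$, then $\theta\le f$. Let $T\subseteq P$ be the set in the hypothesis. Assigning each point of $P$ to its nearest center in $T$ gives
$$\sum_{y\in P}a_y\le R(P,T)+|T|f\le2Mf.$$
On the other hand, $\sum_{y\in P}a_y/f$ is a sum of independent $[0,1]$-valued variables with mean at least $u/6\ge4M$. The Chernoff bound proves the claim.

It follows that $N_Y(\theta)$ is stochastically dominated by $24M$ plus an exponential variable of mean $48$. Therefore $\mathbb Ee^{N_Y(\theta)/96}\le2e^{M/4}\le e^M$. ∎

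## C Proof of Lemma 5.2

We take $\kappa:=1/(384\cdot96)$. If $\theta=0$, then $H+D\le2|Y|$ and the claim holds. Assume that $\theta>0$, and let $T^*$ attain $N:=N_Y(\theta)$. Partition $P$ into clusters by the nearest center in $T^*$. Condition on which positions of the order belong to each cluster.

Consider a nonempty cluster $C$ with center $c$, and put $a:=2R(C,\{c\})/(\theta|C|)$. Call $y\in C$ *good* if $\rho(y,c)\le a\theta$. At least half of $C$ is good.

Let $u_j$ be the value of $\omega_\theta(c,T)$ just before the $j$-th point of $C$ arrives. This sequence is nonincreasing. If the $j$-th point is $x$, the bias of its coin differs from $u_j$ by at most $\rho(x,c)/\theta$.

Call this arrival *active* if $j\le\lceil|C|/4\rceil$ and $u_j>2a$. Given the past, an active arrival is good with probability at least $1/4$, because fewer than $|C|/4$ points of $C$ have arrived. A good point then has bias at least $u_j/2$. So with probability at least $u_j/8$, the arrival is good and its coin succeeds. Call this a *hit*. After a hit, $\rho(c,T)\le a\theta$, and the cluster has no further active arrivals.

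Let $\Gamma$ be the sum of $u_j$ over the active arrivals of all clusters, and let $Q\le|T^*|$ be the number of hits. Since $1-(1-e^{-1})u/8\le e^{-u/16}$, taking conditional expectations one arrival at a time gives $\mathbb Ee^{\Gamma/16-Q}\le1$. Hence $\mathbb Ee^{\Gamma/16}\le e^{|T^*|}$.

Within a cluster, the sequence $u_j\mathbf 1[u_j>2a]$ is nonincreasing. Its sum is thus at most four times the sum of its first $\lceil|C|/4\rceil$ terms. The terms with $u_j\le2a$ add up to at most $2a|C|=4R(C,\{c\})/\theta$. Therefore
$$D\le4\Gamma+5R(Y,T^*)/\theta,\qquad\text{and so}\qquad\mathbb Ee^{D/64}\le e^N.$$

Finally, $1+(e-1)p\le e^{2p}$ implies $\mathbb Ee^{H-2D}\le1$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb Ee^{(H+D)/384}\le\big(\mathbb Ee^{(H-2D)/192}\big)^{1/2}\big(\mathbb Ee^{D/64}\big)^{1/2}\le e^N.$$
One more application of Jensen's inequality, with the power $1/96$, completes the proof. ∎
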